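\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf The Decay of Fill Probabilities with Depth in a Limit Order Book
with State-Dependent Order Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Execution and market-making models commonly postulate that fill probabilities
decay exponentially with depth. This paper derives the decay from a two-sided
queueing model in which both quotes move and the order flows depend on the
spread and the best queue sizes. Far from the quotes, limit orders arrive at
rate $\ell(z)h(\delta)$ and each is cancelled at rate $\vartheta(z)$, where
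$z$ is the market state and $\delta$ is the distance to the opposite quote. We
assume that $\ell$ and $\vartheta$ lie between positive constants, that $h$ is
nonincreasing with partial sums $H$ growing at least logarithmically, and that
market order sizes have exponential tail rate $\gamma\in(0,\infty]$. In a book
that has run for a long time, an order at depth $d\to\infty$ is then filled
within a fixed horizon with probability
\[
\exp\Big\{-(1+o(1))\,(1-e^{-\gamma})\,\inf_z\frac{\ell(z)}{\vartheta(z)}\,H(d)\Big\}.
\]
The decay is therefore exponential only when $h$ has a positive limit, and its
rate is set by the least liquid state, however rare. When $H$ grows faster
than logarithmically, the law extends to horizons $T=o(d)$. We also find the
exponent conditional on an observed book whose volume grows proportionally to
$H$. For constant rates, unit orders and Poisson initial bid queues, we
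determine the next term, of order $\sqrt{Td}$, with its constant.
\end{abstract}

\section{Introduction}

A trader who posts a limit order must decide how far from the market to place
it. Each extra tick improves the price and reduces the chance of a trade, so
the decision rests on the fill probability as a function of depth. This paper
asks what that function is when it is generated by order arrivals,
cancellations and executions.

The optimal trading literature usually takes the function as an input.
Avellaneda and Stoikov (2008) proposed the intensity $Ae^{-kd}$ at depth $d$,
motivated by empirical laws for trade sizes and price impact. This choice
underlies Gu\'eant et al.~(2012), Cartea et al.~(2015) and much later work,
and Barzykin et al.~(2026) give recent estimates of $k$. Bayraktar and
Ludkovski (2014) also treat power laws. In these models neither the shape of
the function nor its parameter comes from the dynamics of a book.

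Queueing models supply such dynamics. Smith et al.~(2003) studied fill
probabilities across depths by simulation. Cont et al.~(2010) computed them at
the best quotes by Laplace transforms, and Huang et al.~(2015) let the
intensities react to queue sizes. Our starting point is Lokin and Yu (2024),
who document a strong dependence of order flows on the spread and give
semi-analytical expressions at the best quote and one level behind it. They
note that the expressions become unwieldy at greater depths, and find
empirically that fills there are rare. How rare they are in the model, and
which features of the order flow decide this, is left open.

The closest analytical results on depth keep the reference price fixed. Muni
Toke (2015) computes the probability of execution before cancellation at every
price in a one-sided book with a common cancellation rate. There the
cumulative queue is a birth--death process. Blanchet and Chen (2013) hold the
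reference quotes fixed between trades and speed up the limit order flow. Their
price jumps have the Poisson void probability
$\exp(-\sum_\delta\lambda_\delta/\theta_\delta)$ as their tail. Neither
reduction applies when both quotes move. A falling ask suppresses bid
arrivals, a rising ask weakens them, and a change of the spread alters every
rate in the book.

We determine the large-depth behaviour with all these interactions present.
The notation and the standing assumptions (A1)--(A3) are given in
Section~\ref{sec:model}. The contributions are the following.
\begin{itemize}
\item \emph{The long-run law} (Theorem~\ref{thm:main}). If the initial volume
within $n$ ticks is $O(H(n))$ and the book has run for a long time, the fill
probability is $\exp\{-(k+o(1))H(d)\}$ with
$k=(1-e^{-\gamma})\inf_z\ell(z)/\vartheta(z)$. This holds for fixed horizons,
and for growing horizons $T=o(d)$ if $H(d)/\log d\to\infty$. For the arrival
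profile $\delta^{-\alpha}$, the decay is exponential if $\alpha=0$, stretched
exponential if $0<\alpha<1$, and a power law if $\alpha=1$.
\item \emph{The law given the book} (Theorem~\ref{thm:given}). If the observed
bid volume up to depth $d$ is asymptotic to $qH(d)$, the exponent for a fixed
horizon is the value of a deterministic control problem for the market state.
\item \emph{The first correction} (Theorem~\ref{thm:second}). For constant
rates, unit orders and Poisson initial bid queues, the logarithm of the fill
probability is $-\lambda d/\theta+(1+o(1))\sqrt{8\zeta\lambda Td}$ for
$T_0\le T=o(d)$, where $\zeta$ solves an explicit equation. In this case an
exponential specification has the right exponent, but no constant prefactor
can be right.
\end{itemize}
All three results are asymptotic in the depth. We make no claim about their
numerical accuracy within a few ticks of the quotes.

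That a rare event selects an extremal path of the environment is known for
modulated infinite-server queues; see Blom et al.~(2014) and Jansen et
al.~(2016). Our lower bounds in Theorems~\ref{thm:main} and~\ref{thm:given}
use this idea. In those papers the environment is exogenous. Here it is
produced by the queues themselves, as is the boundary between bids and asks.
The main work is an upper bound which shows that no motion of the quotes makes
a deep fill cheaper.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:prelim} develops
the estimates for quote movements, and Section~\ref{sec:fill} derives the fill
probabilities. Section~\ref{sec:conclusion} concludes. Two auxiliary lemmas
are proved in the appendix.

\section{Limit Order Book Model}\label{sec:model}

\subsection{The Book and Its Order Flows}

Prices are integers. We use all of $\mathbb Z$, since the depth will tend to
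infinity. A book has finitely many unit limit orders at each price, a best bid
$p_B$ and a best ask $p_A>p_B$. Let $S=p_A-p_B$, and let $q_B,q_A$ be the
queue sizes at the quotes. The \emph{market state} is
$Z=(S,q_B,q_A)\in\mathbb N^3$, and its mirror image is $\bar Z=(S,q_A,q_B)$.
The \emph{distance} of an order is measured from the opposite best quote. The
bid side evolves as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Event & Rate\\
\midrule
A bid arrives at price $p_A-\delta$, $\delta\ge1$ & $\lambda(\delta,Z)$\\
A given bid at current distance $\delta$ is cancelled & $\theta(\delta,Z)$\\
A sell market order removes $V$ bids in price--time priority & $\mu(Z)$\\
\bottomrule
\end{tabular}
\end{center}
The ask side follows the mirrored rules with $\bar Z$ in place of $Z$. Market
order sizes are independent copies of a positive integer variable $V$.
Throughout we assume the following.
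\begin{enumerate}
\item[(A1)] There are constants $0<c_0\le C_0$ and a nonincreasing
$h:\mathbb N\to(0,1]$ such that
\[
c_0\le\frac{\lambda(\delta,z)}{h(\delta)},\ \theta(\delta,z),\ \mu(z)\le C_0,
\qquad H(d):=\sum_{\delta\le d}h(\delta)\ge c_0\log d .
\]
\item[(A2)] As $\delta\to\infty$, $\lambda(\delta,z)/h(\delta)\to\ell(z)$ and
$\theta(\delta,z)\to\vartheta(z)$, uniformly in $z$.
\item[(A3)] As $v\to\infty$, $-v^{-1}\log\PP[V\ge v]\to\gamma\in(0,\infty]$.
\end{enumerate}
Unit or bounded market orders have $\gamma=\infty$. We put
\[
\chi=1-e^{-\gamma},\qquad \rho_*=\inf_z\frac{\ell(z)}{\vartheta(z)} .
\]
Since $h$ is nonincreasing, so is $H(d)/d$. For real $x>0$ we write $H(x)$ for
$H(\lceil x\rceil)$.

Call a rise of $p_A$ or a fall of $p_B$ an \emph{outward move}. It requires a
market order or the cancellation of the only order at a quote, so outward
moves have intensity at most $4C_0$. Only finitely many inward moves fit
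between two outward moves, and each price receives orders at rate at most
$2C_0$. The process can therefore be constructed from one jump of $(p_B,p_A,Z)$
to the next, with finitely many such jumps in bounded time. Because
$H(d)\to\infty$, each side contains infinitely many orders at every positive
time, so the quotes always exist. Paths are right-continuous, and each event
moves at most one quote.

\subsection{The Fill Probability}

At time $t$ an agent adds a unit bid at the back of the queue at price
$p_A(t)-d$ and never cancels it. Let $F_t(d,T)$ be the probability that it is
executed by time $t+T$. Let $F^\circ_t(d,T)$ be the probability that, in
addition, the ask does not move between submission and execution. Sell orders
are treated by symmetry.

In the book without the agent, define the \emph{range}
\[
R(s,t)=\max_{[s,t]}p_A-\min_{[s,t]}p_B .
\]
It satisfies $R(s,t)\le R(s,r)+R(r,t)$ for $s\le r\le t$. The agent's order
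has no effect, and is not executed, while the best bid of that book stays
strictly above it. Hence
\begin{equation}\label{eq:FR}
F_t^\circ(d,T)\le F_t(d,T)\le
\PP\Big[\min_{[t,t+T]}p_B\le p_A(t)-d\Big]\le\PP[R(t,t+T)\ge d].
\end{equation}
We write $B(n)$ for the number of bids at distance at most $n$ at time $0$,
and $N_t(n)$ for the number of orders of either side within $n$ ticks of
$p_A(t)$ at time $t$.

\subsection{Examples of Order Flow Models}

\paragraph{Constant rates.} Constant $\lambda,\theta,\mu$ and $V=1$ give the
model of Smith et al.~(2003) on a tick grid. Here $H(d)=d$.

\paragraph{Power-law arrivals.} Cont et al.~(2010) take
$\lambda(\delta)=\beta\delta^{-\alpha}$, constant $\mu$ and $V=1$. This is
Model~I of Lokin and Yu (2024). Our assumptions hold if $0\le\alpha\le1$ and
the rates $\theta(\delta)>0$ have a finite positive limit.

\paragraph{Spread-dependent rates.} Model~III of Lokin and Yu (2024) has rates
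$\lambda(\delta,S)$, $\theta(\delta,S)$ and $\mu(S)$. It is covered whenever
these satisfy (A1) and (A2). Near the quotes only positive upper and lower
bounds are required, so hump-shaped profiles are allowed. Their Model~II, in
which deep queues react nonlinearly to their own size, is not covered.

\section{Preliminaries on Large Movements of the Quotes}\label{sec:prelim}

We use a standard fact about marked point processes (Br\'emaud, 1981). If such
a process has continuous compensator $\Gamma$ and $f$ is predictable with
$\int|e^f-1|\,d\Gamma<\infty$, then $\exp\{\sum f-\int(e^f-1)\,d\Gamma\}$ is a
supermartingale, the sum being over the points so far. In particular, a
counting process with intensity at most $a$ has at least $n$ points in $[0,t]$
with probability at most
\begin{equation}\label{eq:poisson}
(eat/n)^n .
\end{equation}

\subsection{The Cost of a Path of Quotes}

A quote can pass a price only after the orders at that price have left. We
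attach to each path a cost that measures how many orders would normally have
blocked it.

Fix $t>0$. Write $\ell^B_s=\ell(Z(s))$ and $\ell^A_s=\ell(\bar Z(s))$, and
define $\vartheta^i_s$ and $\lambda^i_s(\delta)$ for $i\in\{A,B\}$ in the same
way. An order posted at time $s$ at distance $\delta$ must be gone by the time
\[
D^B(s,\delta)=\inf\{r\ge s:p_B(r)<p_A(s)-\delta\},\qquad
D^A(s,\delta)=\inf\{r\ge s:p_A(r)>p_B(s)+\delta\},
\]
according to its side. Set
\[
\varphi^i(s,\delta)=\mathbf 1\{D^i(s,\delta)\le t\}
\exp\Big(-\int_s^{D^i(s,\delta)}\vartheta^i_r\,dr\Big).
\]
This takes values in $[0,1]$ and is nonincreasing in $\delta$. For $0<u<1$,
the costs due to new orders and to initial bids are
\[
J_d=\sum_{i\in\{A,B\}}\sum_{\delta\le d}h(\delta)
\int_0^t\ell^i_s\,\varphi^i(s,\delta)\,ds,
\qquad
I_d=-\sum_{\delta\le d}h(\delta)\log\big(1-u\varphi^B(0,\delta)\big).
\]

\begin{proposition}\label{prop:cost}
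Let $0<u<\chi$ and $v>0$. Then
\[
\limsup_{d\to\infty}\frac1{H(d)}\log\PP[uJ_d+qI_d\ge vH(d)]\le-v
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $q=0$, uniformly over all initial books;
\item[(b)] the initial book is fixed and $B(d)/H(d)\to q\in(0,\infty)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $\varphi^i$ depends on the future, so it cannot be used directly
in a supermartingale. We approximate it by a member of a small deterministic
family.

Write $H=H(d)$. Fix $m\in\mathbb N$, $\eps=1/m$ and $\eta\in(0,1)$. Choose $K$
so that $\lambda(\delta,z)\ge(1-\eps)\ell(z)h(\delta)$ and
$\theta(\delta,z)\le\vartheta(z)+\eps$ for all $\delta>K$ and all $z$. Realize
the cancellations as follows. Each order has an independent uniform mark
$U\in(0,1)$. While its distance exceeds $K$, it accumulates hazard at its
current cancellation rate, and it is cancelled when this hazard reaches
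$-\log U$. While its distance is at most $K$, it is cancelled at the
prescribed rate by a separate clock; we call this a \emph{near cancellation}.
Each mark is revealed when its order arrives, or at time $0$ for initial
orders. Arrivals, market orders and near cancellations keep their intensities
in this filtration.

\medskip\noindent\textbf{(i) Two negligible events.}
Call an event \emph{negligible} if, for every $M$, its probability is at most
$e^{-MH}$ for all large $d$. Let $n_{\rm out}$ be the number of outward moves
in $[0,t]$. By \eqref{eq:poisson}, applied in the filtration of the book
alone, the event $\{n_{\rm out}>\eta^2H\}$ is negligible.

Call an order \emph{relevant} if it arrives during $[0,t]$ at distance at most
$d$, or, in case (b), if it is an initial bid at distance at most $d$. We
claim that the occurrence of more than $\eta H$ near cancellations of relevant
orders is negligible. Let $\eta'>0$. The expected number of relevant arrivals
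is at most $2C_0tH$. By \eqref{eq:poisson}, each has a negligible conditional
probability of being followed by $\eta'H-1$ further arrivals at its price. So
it is negligible that some price receives more than $\eta'H$ relevant
arrivals. In case (b), the initial queues at distance at most $d$ are
uniformly $o(H)$, because $B(n)=qH(n)+o(H(n))$ and $h\le1$. As long as no
price holds more than $2\eta'H$ relevant orders, their near cancellations have
intensity at most $4KC_0\eta'H$. The probability in question is thus at most
$(4eKC_0t\eta'/\eta)^{\eta H}$ plus a negligible term. Since $\eta'$ is
arbitrary, the claim follows.

\medskip\noindent\textbf{(ii) Discretization.}
For large $d$ choose $K=d_0<d_1<\dots<d_m=d$ with $H(d_j)=jH/m+O(1)$. Call
$(d_{j-1},d_j]$ block $j$, and put $\varphi^i_j(s)=\varphi^i(s,d_j)$. On block
$j+1$ we have $\varphi^i(s,\delta)\le\varphi^i_j(s)$, and the distances up to
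$d_1$ have $h$-mass $\eps H+O(1)$. Therefore, for large $d$,
\begin{equation}\label{eq:blocks}
uJ_d+qI_d\le\frac Hm\sum_{j=1}^m\Big(u\sum_i\int_0^t\ell^i_s\varphi^i_j(s)\,ds
-q\log\big(1-u\varphi^B_j(0)\big)\Big)+C\eps H .
\end{equation}
In this proof $C$ depends only on $t,u,q$ and $C_0$.

On a time interval without an outward move, $D^i(s,d_j)$ is nondecreasing in
$s$. With $\Theta(s)=\int_0^s\vartheta^i_r\,dr$, the function
$e^{-\Theta(s)}\varphi^i_j(s)$ is then nonincreasing on that interval and
takes values in $[0,1]$. Hence the total variation of $\varphi^i_j$ on $[0,t]$
is at most $(2n_{\rm out}+2)e^{C_0t}$.

Cut $[0,t]$ into $n=\lceil\eta H\rceil$ equal cells. On each cell let
$\psi^i_j$ be the largest multiple of $\eps$ not exceeding
$e^{-\eps t}\inf_{\rm cell}\varphi^i_j$. Let $\psi^0_j$ be the largest
multiple of $\eps$ not exceeding $e^{-\eps t}\varphi^B_j(0)$. The array $\psi$
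has at most $(m+1)^{m(2n+1)}$ possible values. If $n_{\rm out}\le\eta^2H$, the
variation bound gives $\int_0^t(\varphi^i_j-\psi^i_j)\,ds\le C(\eps+\eta)$ for
large $d$.

Let $b_j=0$ in case (a). In case (b) let $b_j=qH/m+o(H)$ be the number of
initial bids in block $j$. Define
\[
\Phi(\psi)=u\sum_{i,j}\ \sum_{\delta\in\text{block }j}
\int_0^t\lambda^i_s(\delta)\psi^i_j(s)\,ds-\sum_jb_j\log(1-u\psi^0_j).
\]
By \eqref{eq:blocks} and the choice of $K$, on $\{n_{\rm out}\le\eta^2H\}$ the
realized array satisfies
\begin{equation}\label{eq:Phi}
\Phi(\psi)\ge uJ_d+qI_d-C(\eps+\eta)H .
\end{equation}

\medskip\noindent\textbf{(iii) The exponential bound.}
For a deterministic array $\psi$, let $N(\psi)$ count the orders that arrive
on a side $i$, at a time $s\le t$ and in a block $j$, with $U<\psi^i_j(s)$. In
case (b), also count the initial bids in each block $j$ with $U<\psi^0_j$. Let
$V_{\rm tot}$ be the total market order volume in $[0,t]$. Put
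$\xi=-\log(1-u)$. Then $\xi<\gamma$, so $\EE e^{\xi V}<\infty$. The binomial
generating function for the initial bids and the exponential supermartingale
give
\begin{equation}\label{eq:super}
\EE\exp\{\Phi(\psi)-\xi N(\psi)+\xi V_{\rm tot}\}
\le\exp\{2C_0t\,\EE e^{\xi V}\}.
\end{equation}

Suppose now that $\psi$ is the realized array. A counted order posted at time
$s$ (with $s=0$ for an initial bid) has left by the time $D=D^i(s,d_j)\le t$.
Its mark satisfies $-\log U>\eps t+\int_s^D\vartheta^i_r\,dr$, which is at
least the hazard it can accumulate by then. It was therefore executed or
removed by a near cancellation. Outside the negligible events of (i), it
follows that $N(\psi)\le V_{\rm tot}+\eta H$.

Apply Markov's inequality to \eqref{eq:super} for each array, use
\eqref{eq:Phi}, and sum. Up to a negligible term, the probability in the
proposition is at most a constant times
\[
(m+1)^{m(2n+1)}\exp\{-H(v-C(\eps+\eta)-\xi\eta)\}.
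\]
Let $d\to\infty$, then $\eta\to0$, then $m\to\infty$. In case (a) no estimate
involved the initial book.
\end{proof}

\subsection{The Range of the Quotes}

The next result bounds the cost of every path that covers many prices.

\begin{proposition}\label{prop:range}
Let $L,W>0$ and $0<k<\chi\rho_*(1-e^{-c_0L})$. There is a constant $C$ such
that, for every initial book and every $d\ge1$,
\[
\PP[R(L,L+W)\ge d]\le Ce^{-kH(d)} .
\]
\end{proposition}

\begin{proof}
Take $t=L+W$. By Proposition~\ref{prop:cost}(a) and $H(d+1)\le H(d)+1$, it is
enough to show that $R(L,t)\ge d+1$ implies
\begin{equation}\label{eq:pathwise}
J_d\ge\rho_*(1-e^{-c_0L})H(d).
\end{equation}
Choose a set $\mathcal X$ of $d$ prices strictly between $\min_{[L,t]}p_B$ and
$\max_{[L,t]}p_A$. One event cannot take a price $x$ from $x\le p_B$ to
$x\ge p_A$, or back, since both quotes would have to move. So each
$x\in\mathcal X$ is strictly inside the spread at some time
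$\sigma_x\in[L,t]$.

For $s\le\sigma_x$, assign $x$ the side $i=i_x(s)=B$ and the distance
$\delta=p_A(s)-x$ if $x<p_A(s)$. Otherwise assign it the side $A$ and the
distance $\delta=x-p_B(s)$. Put $w_x(s)=\ell^i_s\varphi^i(s,\delta)$, and
$w_x(s)=0$ for $s>\sigma_x$. The time $D^i(s,\delta)$ is the first time from
$s$ onwards at which $x$ is inside the spread. It is at most $\sigma_x$, and
the side of $x$ is constant before it. Writing
$\vartheta^x_r=\vartheta_r^{i_x(r)}$, we obtain
\[
\int_0^tw_x(s)\,ds\ge\rho_*\int_0^{\sigma_x}\vartheta^x_s
\exp\Big(-\int_s^{\sigma_x}\vartheta^x_r\,dr\Big)ds\ge\rho_*(1-e^{-c_0L}).
\]
At a fixed time $s$, at most $d$ prices are assigned to each side, and they
have distinct distances. Both $\varphi^i(s,\cdot)$ and $h$ are nonincreasing,
so Chebyshev's sum inequality gives
\[
\sum_{x\in\mathcal X}w_x(s)\le\sum_i\ell^i_s\sum_{\delta\le d}\varphi^i(s,\delta)
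\le\frac d{H(d)}\sum_i\ell^i_s\sum_{\delta\le d}h(\delta)\varphi^i(s,\delta).
\]
Integrating over $s$ proves \eqref{eq:pathwise}.
\end{proof}

This estimate also controls the book at all later times.

\begin{lemma}\label{lem:tight}
Suppose $N_0(n)=O(H(n))$. For every $\eps>0$ there is $M$ such that
$\PP[S(t)>M]\le\eps$ and $\PP[N_t(n)>MH(n)]\le\eps$ for all $t\ge1$ and
$n\ge1$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

\subsection{Fills Along a Prescribed Path of Market States}

For a step function $z:[0,\tau]\to\mathbb N^3$, define
\[
\nu(z)=\int_0^\tau\ell(z_s)\exp\Big(-\int_s^\tau\vartheta(z_r)\,dr\Big)ds,
\qquad
\pi(z)=\exp\Big(-\int_0^\tau\vartheta(z_r)\,dr\Big).
\]
If the market follows $z$, a deep level holds on average about
$\nu(z)h(\delta)$ new orders at time $\tau$. Each initial order there survives
with probability about $\pi(z)$.

\begin{proposition}\label{prop:lower}
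Fix $\tau>0$, a step function $z$ on $[0,\tau]$ and $\eps>0$. For every
sufficiently large $K$ and every $M$ there is $c>0$ with the following
property. Suppose that $S(0)\le K$, $N_0(K)\le M$ and $d>K$, and that the
agent submits at depth $d$ at a given time in $[0,\tau]$. Then, with
probability at least
\[
cH(d)^{-2}\exp\Big\{-\big(\chi\nu(z)+\eps\big)H(d)
+\big(\log(1-\chi\pi(z))-\eps\big)B(d)\Big\},
\]
the order is filled by time $\tau+1/H(d)$ and the ask stays at $p_A(0)$ until
the fill.
\end{proposition}

\begin{proof}
Let $\eta>0$ be small. Take $K$ at least as large as every spread in $z$, and
so large that both limits in (A2) hold within $\eta$ for $\delta>K$. Let $Y$
consist of $q_A$ and the bid queues at distances $1,\dots,K$. Kill $Y$ at the
first market order, at the first move of the ask, or when all these bid queues
are empty. Before killing, $Z$ is a function of $Y$. So $Y$ is a Markov chain
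in its own right, and it is irreducible because all rates are positive.

Consider the event that $Y$ survives until $\tau$, that $Z(s)=z_s$ outside a
set of times of measure at most $\eta$, and that $Y(\tau)$ contains exactly
one bid. It has positive probability from each of the finitely many admissible
initial values of $Y$. This probability does not depend on $d$.

Given such a path of $Y$, the bid queues at distances $\delta>K$, excluding
the agent's order, are independent infinite-server queues. At time $\tau$,
queue $\delta$ holds a Poisson number of new orders with mean at most
$(\nu(z)+C\eta)h(\delta)$. Each initial order survives independently with
probability at most $\pi'=\min\{\pi(z)+C\eta,e^{-c_0\tau}\}$. Here $C$ depends
only on $\tau$ and $C_0$. If $N$ is the total of these queues over
$K<\delta\le d$, then for $0<u\le1$, with $0^0=1$,
\begin{equation}\label{eq:pgf}
\EE[(1-u)^N\mid Y]\ge e^{-u(\nu(z)+C\eta)H(d)}(1-u\pi')^{B(d)} .
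\end{equation}

At time $\tau$ at most $N+1$ orders are ahead of the agent. While the agent's
order rests, the spread is at most $d$. Ask moves and bid arrivals at distance
at most $d$ therefore have total intensity $O(H(d))$. With conditional
probability at least $c'H(d)^{-2}$, two sell market orders arrive in
$(\tau,\tau+1/H(d)]$ and no such event occurs in that interval before the
fill. The order is filled if the second market order has size at least $N+1$.

If $\gamma<\infty$, take $u>\chi$; by (A3),
$\PP[V\ge n+1]\ge c''(1-u)^n$ for all $n\ge0$. If $\gamma=\infty$, the same
bound holds with $u=1$. Combine this with \eqref{eq:pgf}, having chosen $\eta$
and $u-\chi$ small enough in terms of $\eps$ and $z$.
\end{proof}

\section{Fill Probabilities at Large Depth}\label{sec:fill}

\subsection{Fill Probability in the Long Run}

We first average over the book that the agent finds after a long period of
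trading. The submission time may tend to infinity at any speed relative to the
depth.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)} and fix an initial book with $N_0(n)=O(H(n))$. Let
$t_d\to\infty$ and $T_d\ge T_0>0$. Suppose that either
\begin{enumerate}
\item[(i)] $T_d$ is bounded, or
\item[(ii)] $T_d=o(d)$ and $H(d)/\log d\to\infty$.
\end{enumerate}
Then
\[
\lim_{d\to\infty}\frac{-\log F_{t_d}(d,T_d)}{H(d)}
=(1-e^{-\gamma})\inf_z\frac{\ell(z)}{\vartheta(z)} .
\]
The same limit holds for $F^\circ$.
\end{theorem}

\begin{proof}
Write $t=t_d$ and $T=T_d$. By \eqref{eq:FR} it suffices to bound $F^\circ$
from below and the tail of the range from above.

\medskip\noindent\textbf{Lower bound.}
Let $M$ be given by Lemma~\ref{lem:tight} for probability $1/6$, and let
$\eps>0$. Choose a state $z^*$ with $\ell(z^*)/\vartheta(z^*)\le\rho_*+\eps$,
and choose $L$ with $-\log(1-e^{-c_0L})\le\eps$. Let $z$ be the constant path
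$z^*$ of duration $\tau=L+T_0/2$. Then $\nu(z)\le\rho_*+\eps$ and
$\pi(z)\le e^{-c_0L}$. Take $K\ge M$ large enough for
Proposition~\ref{prop:lower}. For large $d$, with probability at least $1/2$,
\[
S(t-L)\le K,\qquad N_{t-L}(K)\le MH(K),\qquad N_{t-L}(d)\le MH(d).
\]
Apply Proposition~\ref{prop:lower} to the book at time $t-L$, with submission
$L$ time units later. For large $d$ this gives
\[
F_t^\circ(d,T)\ge\tfrac c2H(d)^{-2}\exp\{-(\chi\rho_*+2\eps+2M\eps)H(d)\}.
\]
Since $M$ does not depend on $\eps$, the lower bound follows.

\medskip\noindent\textbf{Upper bound in case (i).}
Apply Proposition~\ref{prop:range} to the book at time $t-L$, with
$W=\sup_dT_d$, and let $L\to\infty$ after $d\to\infty$.

\medskip\noindent\textbf{Upper bound in case (ii).}
Fix $0<k<k'<\chi\rho_*$ and an integer $m\ge2$. Choose $L$ so that
Proposition~\ref{prop:range} applies with exponent $k'$, and take $W=mL$.
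Cover $[t,t+T]$ by $n=\lceil T/L\rceil$ consecutive intervals of length $L$.
Put $r_0=0$ and $r_j=d\wedge R(t,t+jL)$.

If $R(t,t+T)\ge d$, the increments $r_j-r_{j-1}$ sum to $d$. For some residue
class of $j$ modulo $m$, they sum to at most $d/m$. Delete the intervals in
that class. The others form at most $n$ runs, each of length at most $W$. Let
$X_l$ be the range over run $l$, truncated at $d$. Subadditivity of the range
gives $\sum_lX_l\ge(1-1/m)d$.

Now fix a residue class. Each run is preceded by a period of length $L$ which
overlaps no earlier run: either a deleted interval or $[t-L,t]$. Conditional
on the history up to the start of that period, $X_l\ge x$ has probability at
most $Ce^{-k'H(x)}$. Put $b=kH(d)/d$, so that $bx\le kH(x)$ for $x\le d$. The
conditional expectation of $e^{bX_l}$ is at most
\[
1+b\sum_{x=1}^de^{bx}\,Ce^{-k'H(x)}
\le1+Cb\sum_{x\ge1}e^{-(k'-k)H(x)}\le e^{C'b},
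\]
where the series converges because $H(x)/\log x\to\infty$. Iterating, applying
Markov's inequality and summing over the residue classes, we obtain
\[
\PP[R(t,t+T)\ge d]\le m\exp\{-kH(d)(1-1/m-C'n/d)\}.
\]
Since $n=o(d)$, letting $m\to\infty$ and $k\uparrow\chi\rho_*$ completes the
proof.
\end{proof}

\begin{remark}
For $\lambda(\delta)=\beta\delta^{-\alpha}$, $\theta(\delta)\to\vartheta$,
unit orders and a fixed horizon, Theorem~\ref{thm:main} gives
\[
F_{t_d}(d,T)=
\begin{cases}
\exp\Big\{-(1+o(1))\dfrac{\beta\,d^{1-\alpha}}{(1-\alpha)\vartheta}\Big\},
&0\le\alpha<1,\\[3mm]
d^{-\beta/\vartheta+o(1)},&\alpha=1 .
\end{cases}
\]
The exponential and power-law shapes used in optimal trading are thus the two
ends of one family. In general $H(d)/d\to\lim h$, so the decay is exponential
exactly when this limit is positive.
\end{remark}

\begin{remark}
For spread-dependent rates, $\rho_*=\inf_S\ell(S)/\vartheta(S)$. The exponent
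does not involve the market order rate, the rates near the quotes, or the
frequencies of the different spreads. Replacing $\ell$ and $\vartheta$ by
averages over spreads, with positive weights, gives a strictly larger exponent
unless $\ell/\vartheta$ is constant. Such a calibration underestimates deep
fill probabilities by a factor exponential in $H(d)$.
\end{remark}

\begin{remark}
Lokin and Yu (2024) distinguish two routes to a deep fill: a sweep by a large
market order, and depletion of the queues ahead. The factor $1-e^{-\gamma}$
shows how they combine. Indeed,
\[
\chi\rho_*=\min_{x\ge0}\Big\{x\log\frac x{\rho_*}-x+\rho_*+\gamma x\Big\}.
\]
The first three terms are the Poisson cost of thinning the volume ahead to
$xH(d)$, and the last is the cost of sweeping the remainder. The minimum is at
$x=e^{-\gamma}\rho_*$. The role of thin liquidity is in line with the
empirical findings of Farmer et al.~(2004) on large price changes.
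\end{remark}

\subsection{Fill Probability Given the Observed Book}

An agent who sees the book knows the volume ahead. That volume must now be
removed within the horizon, so $T$ enters the exponent.

\begin{theorem}\label{thm:given}
Assume \textup{(A1)--(A3)}. Fix $T>0$ and an initial book with
$B(d)/H(d)\to q\in(0,\infty)$. Then
\[
\lim_{d\to\infty}\frac{-\log F_0(d,T)}{H(d)}
=k(q,T):=\inf_z\big\{\chi\nu(z)-q\log(1-\chi\pi(z))\big\},
\]
where the infimum is over step functions $z:[0,\tau]\to\mathbb N^3$ with
$0<\tau\le T$. The same limit holds for $F^\circ$.
\end{theorem}

\begin{proof}
By continuity in $\tau$, the infimum may be restricted to $\tau<T$. The lower
bound on $F^\circ_0$ then follows from Proposition~\ref{prop:lower}.

For the upper bound take $t=T$ and $u<\chi$. Let $k_u$ be the infimum with $u$
in place of $\chi$; allowing $\tau=0$ does not change it. By \eqref{eq:FR} we
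may work on the event that $\sigma_r:=D^B(0,r)\le T$ for every $r<d$. For
$s<\sigma_r$ put
\[
\delta_r(s)=r-(p_A(0)-p_A(s))^+ .
\]
Since $p_A(s)>p_B(s)\ge p_A(0)-r$, we have $1\le\delta_r(s)\le r$, and so
$h(\delta_r(s))\ge h(r)$. Also $p_A(s)-\delta_r(s)\ge p_A(0)-r$, so
$D^B(s,\delta_r(s))\le\sigma_r$. For fixed $s$ the map $r\mapsto\delta_r(s)$
is injective. Writing $Z^r$ for the restriction of $Z$ to $[0,\sigma_r]$, we
conclude that
\[
uJ_d+qI_d\ge\sum_{r<d}h(r)\big\{u\nu(Z^r)-q\log(1-u\pi(Z^r))\big\}
\ge k_uH(d-1).
\]
Proposition~\ref{prop:cost}(b) gives
$\limsup H(d)^{-1}\log F_0(d,T)\le-k_u$.

Finally, the closure of the set of attainable pairs $(\nu,\pi)$ is compact. On
it the continuous functions $u\nu-q\log(1-u\pi)$ increase, as $u\uparrow\chi$,
to the corresponding function for $\chi$, which is continuous with values in
$[0,\infty]$. Their minima therefore converge, and $k_u\uparrow k(q,T)$.
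\end{proof}

\begin{remark}
If $\ell$ and $\vartheta$ are constant and $\rho=\ell/\vartheta$, then
$\nu=\rho(1-\pi)$. Substituting $y=1-\chi\pi$ gives
\[
k(q,T)=\rho(y-e^{-\gamma})-q\log y,\qquad
y=\max\big\{e^{-\gamma},\min\{q/\rho,\,1-\chi e^{-\vartheta T}\}\big\}.
\]
There are three regimes. If $q\le\rho e^{-\gamma}$, then $k=\gamma q$, the
cost of an immediate sweep. For intermediate $q$, the minimizing time $\tau$
lies inside $(0,T)$, and a longer horizon does not improve the exponent
because the book refills. For larger $q$, the minimizing time is $T$.
\end{remark}

\subsection{The First Correction to the Exponential Law}

Theorems~\ref{thm:main} and~\ref{thm:given} give the same exponent whether or
not the ask may move, and neither involves $\mu$. Both the motion of the ask
and $\mu$ enter the next term, which we now compute for constant rates. For
$\zeta>0$ put
\[
G_a(\zeta)=\int_0^\infty x^{-1/2}(x+\zeta)^ae^{-x}\,dx .
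\]

\begin{theorem}\label{thm:second}
Let $\lambda,\theta,\mu>0$ be constant and $V=1$. Put $\rho=\lambda/\theta$
and $a=(\theta+\mu)/(2\theta)$. Fix the initial ask side, with $p_A(0)=0$, and
let the initial bid queues at $-1,-2,\dots$ be independent Poisson variables
with mean $\rho$. If $0<T_0\le T_d=o(d)$, then
\[
\log F_0(d,T_d)=-\rho d+(1+o(1))\sqrt{8\zeta\lambda T_d\,d},
\]
where $\zeta$ is the unique positive solution of $G_a(\zeta)=aG_{a-1}(\zeta)$.
\end{theorem}

The proof follows the lowest bid reached so far. It jumps across empty prices
while new asks close the spread behind it. The following eigenfunction
describes this motion.

\begin{lemma}\label{lem:eigen}
For $a>1/2$ the equation $G_a(\zeta)=aG_{a-1}(\zeta)$ has a positive solution.
For any such solution there is a positive decreasing function $f$ on
$[0,\infty)$ with $f(0)=1$ and
\begin{equation}\label{eq:eigen}
2a\int_0^\infty e^{-x}f(y+x)\,dx+\int_0^yf(x)\,dx-2yf(y)=2\zeta f(y).
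\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:eigen}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
We prove the expansion for any positive solution $\zeta$, which also shows
that the solution is unique. Put $b=2\lambda\zeta$ and $T=T_d$.

In the book without the agent, let $X(t)=-\min_{[0,t]}p_B$. Let $n(t)\ge1$ be
the number of bids at prices at least $-X(t)$, and let $w(t)=p_A(t)+X(t)-1\ge0$.
Observe only the asks and the bid queues at prices at least $-X(t)$. The
queues below have evolved as independent infinite-server queues in
equilibrium, and have not influenced the observations. Conditionally on the
observed history they are therefore independent Poisson variables with mean
$\rho$. The process $X$ jumps only when $n=1$ and the last observed bid is
removed, which happens at rate $\theta+\mu$. Then $X$ increases by $x\ge1$ and
$n$ becomes $j\ge1$ with probability
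\begin{equation}\label{eq:jump}
e^{-\rho x}\rho^j/j!\,.
\end{equation}
Let $\mathcal L$ be the generator of the observed process, and note that
$(\theta+\mu)\rho=2a\lambda$. For $0<\kappa<\rho$ write $y=\kappa w$. Since
$f$ is decreasing,
\begin{align}
0&\le\frac1\kappa\int_0^\infty e^{-x}f(y+x)\,dx
-\sum_{x\ge1}e^{-\kappa x}f(y+\kappa x)\le f(y),\label{eq:R1}\\
0&\le\sum_{j=0}^{w-1}f(\kappa j)-\frac1\kappa\int_0^yf(x)\,dx\le1 .\label{eq:R2}
\end{align}

\medskip\noindent\textbf{(i) An upper exponential moment.}
Fix $0<\eps<1/2$ and define
\[
W=e^{(\rho-\kappa)X}\times
\begin{cases}f(y)+\eps,&n=1,\\ \eps^2,&n\ge2 .\end{cases}
\]
Suppose $n=1$. A rise of the ask lowers $W$. An ask arriving inside the spread
changes $w$ to some $j\in\{0,\dots,w-1\}$, each at rate at most $\lambda$, and
raises $W$. Bid arrivals change $n$ to $2$ at rate $\lambda(w+1)$. Together
with \eqref{eq:jump}, this gives
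\begin{align*}
e^{-(\rho-\kappa)X}\mathcal LW
&\le2a\lambda\sum_{x\ge1}e^{-\kappa x}f(y+\kappa x)+\frac{C_1\lambda\eps}\kappa
+\lambda\sum_{j=0}^{w-1}\big(f(\kappa j)-f(y)\big)
-\lambda w\Big(f(y)+\frac\eps2\Big)\\
&\le\frac\lambda\kappa\Big(2\zeta f(y)+\eps\Big(C_1-\frac y2\Big)\Big)+\lambda ,
\end{align*}
by \eqref{eq:eigen}, \eqref{eq:R1} and \eqref{eq:R2}. Here $C_1$ depends only
on the rates. We have $(C_1-y/2)^+\le C_1f(y)/f(2C_1)$. Hence
$\mathcal LW\le\{(b+C\eps)/\kappa+\lambda/\eps\}W$, with $C$ independent of
$\eps$ and $\kappa$.

If $n\ge2$, then $W$ changes only when $n$ falls from $2$ to $1$, so
$\mathcal LW\le2(2\theta+\mu)\eps^{-2}W$. After increasing $C$, the process
$e^{-(b+C\eps)t/\kappa}W(t)$ is thus a nonnegative supermartingale for all
small $\kappa$. Also $\EE W(0)\le2e^\rho/\kappa$ and
$W\ge\eps^2e^{(\rho-\kappa)X}$.

Let $\kappa$ be of order $\sqrt{T/d}$. Then $\kappa\to0$ and
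$\log(1/\kappa)=o(T/\kappa)$. Since $\eps$ is arbitrary,
\begin{equation}\label{eq:mgfup}
\EE e^{(\rho-\kappa)X(T)}\le\exp\{(1+o(1))bT/\kappa\}.
\end{equation}
By \eqref{eq:FR}, $F_0(d,T)\le\PP[X(T)\ge d]$. Markov's inequality with
$\kappa=\sqrt{bT/d}$ gives the upper bound $-\rho d+(2+o(1))\sqrt{bTd}$ for
its logarithm.

\medskip\noindent\textbf{(ii) A lower exponential moment.}
Let $\mathcal C_t$ be the event that $n=1$ throughout $[0,t]$ and the ask has
not risen. On this event the only observed bid is at $-X$. Put
$W'=e^{(\rho-\kappa)X}f(y)\mathbf 1_{\mathcal C_t}$. The ask rises at rate at
most $\theta+\mu$, so on $\mathcal C_t$,
\begin{align*}
e^{-(\rho-\kappa)X}\mathcal LW'
&\ge2a\lambda\sum_{x\ge1}e^{-\kappa x}f(y+\kappa x)
+\lambda\sum_{j=0}^{w-1}f(\kappa j)-\big(\lambda(2w+1)+2\theta+2\mu\big)f(y)\\
&\ge(b/\kappa-C)f(y).
\end{align*}
Thus $e^{-(b/\kappa-C)t}W'(t)$ is a local submartingale. On $[0,T]$ we have
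$W'\le e^{(\rho-\kappa)X(T)}$, which is integrable by (i), so it is a
submartingale. The event that price $-1$ initially holds exactly one bid shows
that $\EE W'(0)\ge\rho e^{-\kappa}$. As $f\le1$, for $\kappa$ of order
$\sqrt{T/d}$ we obtain
\begin{equation}\label{eq:mgflow}
\EE[e^{(\rho-\kappa)X(T)};\mathcal C_T]\ge\exp\{(1-o(1))bT/\kappa\}.
\end{equation}

\medskip\noindent\textbf{(iii) The lower bound for the fill.}
We use the standard tilting argument from the G\"artner--Ellis theorem. Fix
$\eta\in(0,1)$ and put
\[
T'=T-1/d,\qquad x_0=(1-\eta)d,\qquad\kappa=\sqrt{bT'/x_0},\qquad
\Lambda=\kappa x_0=bT'/\kappa .
\]
Write $X=X(T')$. Applying \eqref{eq:mgfup} at time $T'$ with $(1\mp s)\kappa$
in place of $\kappa$, for fixed $s\in(0,1)$, gives
\begin{align*}
\EE[e^{(\rho-\kappa)X};X>(1+\eta)x_0]
&\le\exp\Big\{\Lambda\Big(\frac1{1-s}-s(1+\eta)+o(1)\Big)\Big\},\\
\EE[e^{(\rho-\kappa)X};X<(1-\eta)x_0]
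&\le\exp\Big\{\Lambda\Big(\frac1{1+s}+s(1-\eta)+o(1)\Big)\Big\}.
\end{align*}
For small $s$ both coefficients of $\Lambda$ are less than one. So
\eqref{eq:mgflow}, at time $T'$, remains true with the restriction
$|X-x_0|\le\eta x_0$. On that event $X<d$ and
$e^{\kappa X}\ge e^{(1-\eta)\Lambda}$. Consequently
\[
\EE[e^{\rho X};\mathcal C_{T'},X<d]\ge\exp\{(2-\eta-o(1))\Lambda\}.
\]
On $\{X<d\}$ the agent's order has had no effect up to time $T'$. Given the
observations, the prices $-X-1,\dots,-d$ hold no other bid at $T'$ with
probability $e^{-\rho(d-X)}$. On $\mathcal C_{T'}$ exactly one order is then
ahead of the agent, whose distance from the ask is at most $d$. As in the
proof of Proposition~\ref{prop:lower}, two market orders fill the agent's
order within time $1/d$ with probability at least $cd^{-2}$. Therefore
\[
F_0(d,T)\ge cd^{-2}\exp\big\{-\rho d+(2-\eta-o(1))\sqrt{(1-\eta)bTd}\,\big\}.
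\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{remark}
If $\mu=\theta$, then $a=1$ and $\zeta=1/2$, so
$\log F_0(d,T)=-\rho d+(2+o(1))\sqrt{\lambda Td}$. A constant fill intensity
$Ae^{-\rho d}$ would give $F_0(d,T)\sim ATe^{-\rho d}$. For an order resting
at a fixed price, Theorem~\ref{thm:second} shows that the true probability
exceeds this by a factor growing faster than any power of $d$.
\end{remark}

\begin{remark}
In the setting of Theorem~\ref{thm:second}, the exponent $\rho$ holds for
$T_0\le T=o(d)$ and fails for horizons proportional to $d$. Precisely,
$\liminf d^{-1}\log F_0(d,\eps d)>-\rho$ for every $\eps>0$. Otherwise, along
a subsequence, $\log F_0(d,\eps d)\le-\rho d+\eta_dd$ with
$1/d\le\eta_d\to0$. The theorem with $T_d=\eta_dd$ gives a correction of order
$\sqrt{\eta_d}\,d$, which contradicts the monotonicity of $F_0$ in the
horizon.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

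Under (A1)--(A3), the decay of fill probabilities with depth can be read from
the order flows. Its shape is given by the cumulative arrival profile $H$. Its
long-run rate is the product of the smallest arrival-to-cancellation ratio
over market states and a factor determined by the tail of market order sizes.
Conditioning on the book replaces this rate by the value of a control problem.
For constant rates and Poisson initial bids, the exponential law has an
explicit correction of order $\sqrt{Td}$ in the exponent. Deep queues with
nonlinear rates, the exponent for horizons proportional to the depth, and the
correction term under state dependence are not settled here.

\appendix
\section{Proofs of the Auxiliary Lemmas}

\subsection{Lemma~\ref{lem:tight}}\label{app:tight}

\begin{proof}
Apply Proposition~\ref{prop:range} with $L=W=1$. By the Markov property and
$H(x)\ge c_0\log x$, there are $C,p>0$ such that
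\[
\PP[R(s,s+1)\ge x]\le Cx^{-p}\qquad(s\ge1,\ x>0).
\]
Since $S(t)\le R(t,t+1)$, this proves the assertion about the spread.

For integers $0\le j<t$ put $t_j=(t-j-1)^+$ and $r_j=re^{c_0j/2}$, where
$r\ge1$. Let $\mathcal E$ be the event that $|p_A(t)-p_A(t_j)|\le r_j$ for all
such $j$. The interval $[t_j,t]$ is covered by $[0,1]$ and at most $j+1$ unit
intervals starting at times at least $1$. Hence
\[
\PP[\mathcal E^c]\le\PP[R(0,1)>r/2]
+C\sum_{j\ge0}(j+1)\Big(\frac{2j+2}{r_j}\Big)^p .
\]
Fix $r$ so that this is at most $\eps/2$. The choice does not depend on $t$.

Realize cancellations by giving each order an independent unit exponential
hazard threshold. On $\mathcal E$, an order counted by $N_t(n)$ which arrived
in $(t_j,t-j]$ lies within $n+r_j$ ticks of $p_A(t_j)$, and its threshold
exceeds $c_0j$. This window of prices is known at time $t_j$, and any $x$
prices receive orders at total rate at most $2C_0H(x)$. The expected number of
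such arrivals is therefore at most $2C_0e^{-c_0j}H(2n+2r_j+1)$. For the last
index $j$, which has $t_j=0$, the initial orders contribute at most
$e^{-c_0j}N_0(\lceil n+r_j\rceil)$ in expectation. Since $H(x)/x$ is
nonincreasing on the integers,
\[
\EE[N_t(n);\mathcal E]\le C'\sum_{j\ge0}e^{-c_0j}r_jH(n)\le C''rH(n).
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Lemma~\ref{lem:eigen}}\label{app:eigen}

\begin{proof}
As $\zeta\downarrow0$,
\[
G_a(\zeta)-aG_{a-1}(\zeta)\to\Gamma(a+\tfrac12)-a\Gamma(a-\tfrac12)
=-\tfrac12\Gamma(a-\tfrac12)<0 .
\]
At $\zeta=a$ the difference is positive, so a solution exists. For any
solution put $g(p)=p^{-1/2}(1+p)^ae^{-\zeta p}$. The substitution $x=\zeta p$
turns the equation for $\zeta$ into
\begin{equation}\label{eq:root}
\int_0^\infty g(p)\Big(\frac a{1+p}-\zeta\Big)dp=0 .
\end{equation}
The function $f(y)=\int_0^\infty g(p)e^{-py}\,dp$ is finite, positive and
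decreasing. Fubini's theorem gives
\[
\int_0^\infty e^{-x}f(y+x)\,dx=\int_0^\infty\frac{g(p)e^{-py}}{1+p}\,dp,
\qquad
\int_0^yf(x)\,dx=\int_0^\infty g(p)\frac{1-e^{-py}}p\,dp .
\]
Since $g(p)(1-e^{-py})$ vanishes at $0$ and at $\infty$, integration by parts
gives
\[
-2yf(y)=2\int_0^\infty g'(p)(1-e^{-py})\,dp
=\int_0^\infty g(p)(1-e^{-py})\Big(-\frac1p+\frac{2a}{1+p}-2\zeta\Big)dp .
\]
Adding these expressions, the left side of \eqref{eq:eigen} equals
$2\zeta f(y)$ plus twice the integral in \eqref{eq:root}, which is zero.
Dividing $f$ by $f(0)$ gives the required function.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} M.~Avellaneda and S.~Stoikov (2008). High-frequency trading in a
limit order book. \emph{Quantitative Finance} 8, 217--224.
\bibitem{BBNT} A.~Barzykin, R.~Boyce, E.~Neuman and S.~Tuschmann (2026).
Optimal execution with passive market impact. arXiv:2607.28323.
\bibitem{BL} E.~Bayraktar and M.~Ludkovski (2014). Liquidation in limit order
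books with controlled intensity. \emph{Mathematical Finance} 24, 627--650.
\bibitem{BC} J.~Blanchet and X.~Chen (2013). Continuous-time modeling of
bid-ask spread and price dynamics in limit order books. arXiv:1310.1103.
\bibitem{BDKM} J.~Blom, K.~De~Turck, O.~Kella and M.~Mandjes (2014). Tail
asymptotics of a Markov-modulated infinite-server queue. \emph{Queueing
Systems} 78, 337--357.
\bibitem{Br} P.~Br\'emaud (1981). \emph{Point Processes and Queues: Martingale
Dynamics}. Springer.
\bibitem{CJP} \'A.~Cartea, S.~Jaimungal and J.~Penalva (2015).
\emph{Algorithmic and High-Frequency Trading}. Cambridge University Press.
\bibitem{CST} R.~Cont, S.~Stoikov and R.~Talreja (2010). A stochastic model
for order book dynamics. \emph{Operations Research} 58, 549--563.
\bibitem{FGLMS} J.~D.~Farmer, L.~Gillemot, F.~Lillo, S.~Mike and A.~Sen
(2004). What really causes large price changes? \emph{Quantitative Finance} 4,
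383--397.
\bibitem{GLF} O.~Gu\'eant, C.-A.~Lehalle and J.~Fernandez-Tapia (2012).
Optimal portfolio liquidation with limit orders. \emph{SIAM Journal on
Financial Mathematics} 3, 740--764.
\bibitem{HLR} W.~Huang, C.-A.~Lehalle and M.~Rosenbaum (2015). Simulating and
analyzing order book data: the queue-reactive model. \emph{Journal of the
American Statistical Association} 110, 107--122.
\bibitem{JMDW} H.~M.~Jansen, M.~Mandjes, K.~De~Turck and S.~Wittevrongel
(2016). A large deviations principle for infinite-server queues in a random
environment. \emph{Queueing Systems} 82. arXiv:1502.00885.
\bibitem{LY} F.~Lokin and F.~Yu (2024). Fill probabilities in a limit order
book with state-dependent stochastic order flows. arXiv:2403.02572.
\bibitem{MT} I.~Muni~Toke (2015). The order book as a queueing system: average
depth and influence of the size of limit orders. \emph{Quantitative Finance}
15. arXiv:1311.5661.
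\bibitem{SFGK} E.~Smith, J.~D.~Farmer, L.~Gillemot and S.~Krishnamurthy
(2003). Statistical theory of the continuous double auction.
\emph{Quantitative Finance} 3, 481--514.
\end{thebibliography}

\end{document}
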